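# Two Bernoulli Variances Explain the Efficiency Gain When Treatment is Missing

Claude

*Autonomous unpublished manuscript*

## Abstract

When some treatment records are missing, the value of a policy can be estimated from the complete cases, or by a missing-at-random (MAR) estimator that also uses the outcomes of incomplete units. Sundberg, Ghani, Ben-Michael and Kennedy (2026) proved that the second choice is more efficient even when missingness depends only on covariates, and they found the exact asymptotic relative efficiency. We give a simpler proof of their theorem. Given the covariates and the outcome, the two influence functions are the same affine function of two random weights. The weights have equal means, and their variances are $\pi\lambda(1-\pi\lambda)$ and $\pi\lambda(1-\lambda)$. Subtracting one from the other gives the theorem. No projection, full-data influence function or covariance calculation is needed. We also prove the asymptotic normality that the theorem assumes, so the account is self-contained.

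## 1 Introduction

A rule for assigning treatment is usually judged from historical records, and those records do not always say who was treated. In the birthweight study of Zhang et al. (2016), for example, the exposure was recorded for only about half of the mothers, while covariates and outcomes were nearly complete.

Two assumptions are common in this setting. Treatment is *missing at random* (MAR) if the chance of recording it depends only on the covariates and the outcome. It is *missing completely conditionally at random* (MCCAR) if that chance depends only on the covariates. Each assumption comes with its own estimator, and under MCCAR both estimators are valid.

Williamson et al. (2012) and Zhang et al. (2016) gave MAR estimators based on parametric working models, and Kennedy (2020) derived the nonparametric efficient influence function. Sundberg et al. (2026) carried this construction over to policy values. Their main result, Theorem 3.4, gives the exact efficiency gain of the MAR estimator under MCCAR. Their proof expands each of the two variances, eliminates the cross terms, and rewrites one resulting expression in terms of the other.

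The general theory of augmented weighting offers a shorter route (Robins et al., 1994; Tsiatis, 2006). There, both influence functions are obtained from one full-data influence function, and the best augmentation is a projection. In its leanest form, the argument takes the difference of the two influence functions, checks that it is square integrable and orthogonal to the better one, and evaluates its second moment. Bolouri (2026, Theorem 3) uses such an orthogonality argument for missing confounders.

We instead use the fact that the missing variable is binary. Once the always-observed variables are fixed, only two coin flips remain, and the relevant variances can be read off. Conditioning in this way is a classical device. It goes back to double sampling (Neyman, 1938), and it appears in the variance analysis of off-policy estimators (Dudík et al., 2011) and in two-phase efficiency bounds (Harada and Taguri, 2025, Proposition 2). The theorem belongs to Sundberg et al., and our contributions concern only its proof:

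1. We reduce the theorem, including the exact efficiency formula, to the difference of two Bernoulli variances. Neither unconditional variance is computed, and no orthogonality has to be checked.
2. We derive the asymptotic normality of both estimators from one bias identity, so that no lemma from earlier work is assumed.

## 2 Problem Formulation

The data are $n$ independent copies of $Z=(\mathbf X,R,RA,Y)$. Here $\mathbf X$ is a covariate vector, $A\in\{0,1\}$ is the treatment, $R\in\{0,1\}$ equals one when $A$ is recorded, and $Y$ is the outcome. As in Sundberg et al. (2026, Remark 3.1), $Y$ is bounded and nuisance functions are fitted on an independent sample. We write $\mathbb P_n$ for the sample average, $\mathbb Pf$ for the mean of $f(Z)$ with any fitted functions held fixed, and $\|f\|^2=\mathbb P f^2$.

### 2.1 Objective

Fix a policy $d$ that maps covariates to $\{0,1\}$. The target is its value $V(d)=\mathbb E[Y(d(\mathbf X))]$, where $Y(a)$ is the potential outcome under treatment $a$.

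**Assumption 2.1.** $Y=Y(A)$; $\ (Y(0),Y(1))\perp\!\!\!\perp A\mid\mathbf X$; and $0<P(A=1\mid\mathbf X)<1$.

### 2.2 Missing Treatments

**Assumption 2.2 (MCCAR).** $R\perp\!\!\!\perp(A,Y)\mid\mathbf X$ and $P(R=1\mid\mathbf X)>0$.

Let $B=\mathbb 1(A=d(\mathbf X))$ indicate agreement with the policy. We use the nuisance functions of Sundberg et al., omitting their arguments and the subscript $d$:

$$
\begin{aligned}
\pi&=P(R=1\mid \mathbf X,Y), &\qquad \lambda&=P(B=1\mid \mathbf X,Y,R=1),\\
\gamma&=\mathbb E[\lambda\mid \mathbf X], & \beta&=\mathbb E[Y\lambda\mid \mathbf X],\\
\eta&=P(RB=1\mid \mathbf X), & \nu&=\mathbb E[Y\mid \mathbf X,RB=1].
\end{aligned}
$$

Under Assumptions 2.1 and 2.2, $\pi$ depends only on $\mathbf X$, and

$$
\eta=\pi\gamma>0,\qquad \nu=\beta/\gamma,\qquad V(d)=\mathbb E[\nu]. \tag{1}
$$

Appendix A.1 verifies these identities.

## 3 Efficient Policy Evaluation with Missing Treatments

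The two uncentered influence functions (IFs) are

$$
\phi_{\rm MCCAR}=\nu+\frac{RB\,(Y-\nu)}{\eta},\qquad
\varphi_{\rm MAR}=\frac\beta\gamma+\frac{Y-\beta/\gamma}{\gamma}\left(\lambda+\frac{R(B-\lambda)}{\pi}\right).
$$

Inserting fitted nuisance functions and averaging gives the estimators $\widehat\Phi_{\rm MCCAR}=\mathbb P_n\widehat\phi_{\rm MCCAR}$ and $\widehat\psi_{\rm MAR}=\mathbb P_n\widehat\varphi_{\rm MAR}$. All proofs are in Appendix A.

### 3.1 Policy Value Estimation

For either IF $f$, asymptotic normality has the same meaning here as in Sundberg et al.:

$$
\sqrt n\,\big(\mathbb P_n\widehat f-V(d)\big)\rightsquigarrow\mathcal N\big(0,\operatorname{Var}(f)\big),\qquad \operatorname{Var}(f)<\infty. \tag{2}
$$

Their theorem takes this property as a hypothesis. For completeness, we show that it follows from the rate conditions of their Propositions 3.2 and 3.3.

**Proposition 3.1.** *Let Assumptions 2.1 and 2.2 hold. Suppose that both IFs and all fitted nuisance functions are square integrable, that $\widehat\eta,\widehat\gamma,\widehat\pi\ge\epsilon$, and that $|\widehat\beta|\le C$, for constants $\epsilon,C>0$.*

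*(a) If $\|\widehat\phi_{\rm MCCAR}-\phi_{\rm MCCAR}\|=o_{\mathbb P}(1)$ and $\|\widehat\eta-\eta\|\,\|\widehat\nu-\nu\|=o_{\mathbb P}(n^{-1/2})$, then $\widehat\Phi_{\rm MCCAR}$ satisfies (2).*

*(b) If $\|\widehat\varphi_{\rm MAR}-\varphi_{\rm MAR}\|=o_{\mathbb P}(1)$ and*

$$
\|\widehat\pi-\pi\|\,\|\widehat\lambda-\lambda\|+\|\widehat\beta-\beta\|\,\|\widehat\gamma-\gamma\|+\|\widehat\gamma-\gamma\|^2=o_{\mathbb P}(n^{-1/2}), \tag{3}
$$

*then $\widehat\psi_{\rm MAR}$ satisfies (2).*

The constants $\epsilon$ and $C$ make explicit the bounds used in the remainder estimates of Kennedy (2020) and Sundberg et al. (2026). They play no part in the theorem below.

### 3.2 Efficiency Comparison

The asymptotic relative efficiency (ARE) is the limiting variance of $\widehat\Phi_{\rm MCCAR}$ divided by that of $\widehat\psi_{\rm MAR}$.

**Theorem 3.2** (Sundberg et al., 2026, Theorem 3.4). *Under Assumptions 2.1 and 2.2,*

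$$
\operatorname{Var}(\phi_{\rm MCCAR})=\operatorname{Var}(\varphi_{\rm MAR})+g,
\qquad
g=\mathbb E\left[\left(\frac{Y-\nu}{\gamma}\right)^{2}\lambda^2\,\frac{1-\pi}{\pi}\right]. \tag{4}
$$

*Hence, whenever both estimators are asymptotically normal with nondegenerate limits, $\widehat\psi_{\rm MAR}$ is the more efficient, with*

$$
\mathrm{ARE}=\left(1-\frac{g}{\operatorname{Var}(\phi_{\rm MCCAR})}\right)^{-1}\ge1 .
$$

The inequality is strict unless $(1-\pi)\lambda(Y-\nu)=0$ almost surely. Nondegeneracy excludes only the case in which the ARE is $0/0$ (Remark A.1).

Table 1 shows why the theorem holds. By (1), each IF equals $\nu+W(Y-\nu)/\eta$ for a weight $W$. The two weights have the same conditional mean, and the MAR weight has the smaller conditional variance.

| IF | Weight $W$ | $\mathbb E[W\mid\mathbf X,Y]$ | $\operatorname{Var}(W\mid\mathbf X,Y)$ |
|---|---|---|---|
| $\phi_{\rm MCCAR}$ | $RB$ | $\pi\lambda$ | $\pi\lambda(1-\pi\lambda)$ |
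| $\varphi_{\rm MAR}$ | $\pi\lambda+R(B-\lambda)$ | $\pi\lambda$ | $\pi\lambda(1-\lambda)$ |

*Table 1: The two weights, given the covariates and the outcome.*

## 4 Discussion

The efficiency gain is already present at each value of $(\mathbf X,Y)$, where it is a statement about two coin flips. Comparing the IFs at that level removes both variance derivations from the original proof, along with the step that matches them. Relative to the projection argument, it removes the orthogonality calculation and the integrability check that this calculation requires. In particular, (4) remains valid when weak positivity makes a variance infinite.

The scope of the result is unchanged. The comparison of the fitted estimators is asymptotic, and it does not order their errors in small samples or when nuisance estimates converge too slowly for (2).

## Appendix A: Proofs of Main Results

The proof of Theorem 3.2 uses Section A.1 but not Section A.2.

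### A.1 Identification Proofs (Section 2.2)

Assumption 2.2 gives $\pi=P(R=1\mid\mathbf X)>0$ and $\eta=\pi\,P(B=1\mid\mathbf X)$, so $\eta>0$ by Assumption 2.1. The same two assumptions, in that order, give

$$
\nu=\mathbb E[Y\mid\mathbf X,B=1]=\mathbb E[Y(d(\mathbf X))\mid\mathbf X].
$$

Thus $\mathbb E[\nu]=V(d)$. By definition, $\mathbb E[RB\mid\mathbf X,Y]=\pi\lambda$. Since $\pi$ depends only on $\mathbf X$,

$$
\eta=\mathbb E[RB\mid\mathbf X]=\pi\gamma,\qquad \eta\nu=\mathbb E[RBY\mid\mathbf X]=\pi\beta .
$$

This proves (1). Both IFs are integrable, because $Y$ and $\nu$ are bounded and the nonnegative variables $RB/\eta$, $R\lambda/\eta$ and $\lambda/\gamma$ each have mean one.

### A.2 Proof of Proposition 3.1

By (1), $\mathbb E[(Y-m)\lambda\mid\mathbf X]=\gamma(\nu-m)$ for any integrable $m=m(\mathbf X)$. Hence, if $w=w(\mathbf X)$ and $\gamma w$ is bounded,

$$
\mathbb P\big[m+(Y-m)\lambda w\big]-V(d)=\mathbb P\big[(\gamma w-1)(\nu-m)\big]. \tag{5}
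$$

Given $(\mathbf X,Y)$, either IF $f$ has mean $\nu+(Y-\nu)\lambda/\gamma$, so (5) gives $\mathbb Pf=V(d)$. We use the standard sample-splitting decomposition (Chernozhukov et al., 2018; Kennedy, 2020):

$$
\mathbb P_n\widehat f-V(d)=(\mathbb P_n-\mathbb P)f+(\mathbb P_n-\mathbb P)(\widehat f-f)+\big(\mathbb P\widehat f-V(d)\big).
$$

The central limit theorem applies to the first term. Given the training sample, the second term has mean zero and variance at most $\|\widehat f-f\|^2/n$, so it is $o_{\mathbb P}(n^{-1/2})$ by Chebyshev's inequality. By Slutsky's theorem, it remains to show that the third term, the bias, is $o_{\mathbb P}(n^{-1/2})$. We hold the fitted functions fixed.

**MCCAR estimator.** Given $(\mathbf X,Y)$, the mean of $\widehat\phi_{\rm MCCAR}$ is $\widehat\nu+(Y-\widehat\nu)\lambda\pi/\widehat\eta$. By (5) with $m=\widehat\nu$ and $w=\pi/\widehat\eta$, the bias is $\mathbb P[(\eta-\widehat\eta)(\nu-\widehat\nu)/\widehat\eta]$. Cauchy–Schwarz bounds its absolute value by $\epsilon^{-1}\|\widehat\eta-\eta\|\,\|\widehat\nu-\nu\|$.

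**MAR estimator.** Put $m=\widehat\beta/\widehat\gamma$, so that $|m|\le C/\epsilon$. Given $(\mathbf X,Y)$, the mean of $\widehat\varphi_{\rm MAR}$ is

$$
m+\frac{Y-m}{\widehat\gamma}\left(\lambda+\frac{(\pi-\widehat\pi)(\lambda-\widehat\lambda)}{\widehat\pi}\right).
$$

By (5) with $w=1/\widehat\gamma$, the bias is

$$
\mathbb P\left[\frac{(\gamma-\widehat\gamma)(\nu-m)}{\widehat\gamma}\right]
+\mathbb P\left[\frac{(Y-m)(\pi-\widehat\pi)(\lambda-\widehat\lambda)}{\widehat\gamma\,\widehat\pi}\right],
$$

which is the remainder found by Kennedy (2020, Lemma 1). Since $\widehat\gamma(\nu-m)=(\beta-\widehat\beta)-\nu(\gamma-\widehat\gamma)$, Cauchy–Schwarz bounds its absolute value by a constant times the left side of (3). ∎

### A.3 Proof of Theorem 3.2

Put $U=(Y-\nu)/\eta$. By (1),

$$
\phi_{\rm MCCAR}=\nu+U\cdot RB,\qquad \varphi_{\rm MAR}=\nu+U\cdot\{\pi\lambda+R(B-\lambda)\}.
$$

Condition on $(\mathbf X,Y)$, which fixes $\nu$, $U$, $\pi$ and $\lambda$.

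- $RB$ is Bernoulli$(\pi\lambda)$. Its mean is $\pi\lambda$ and its variance is $\pi\lambda(1-\pi\lambda)$.
- $R(B-\lambda)$ is a centered Bernoulli$(\lambda)$ variable with probability $\pi$, and is zero otherwise. Its mean is $0$ and its variance is $\pi\lambda(1-\lambda)$.

The two IFs therefore have the same conditional mean, and their conditional variances differ by

$$
U^2\{\pi\lambda(1-\pi\lambda)-\pi\lambda(1-\lambda)\}
=U^2\lambda^2\pi(1-\pi)
=\left(\frac{Y-\nu}{\gamma}\right)^2\lambda^2\,\frac{1-\pi}{\pi}.
$$

The law of total variance, which holds in $[0,\infty]$ for integrable variables, now gives (4). Under (2) with nondegenerate limits, the ARE is $\operatorname{Var}(\phi_{\rm MCCAR})/\{\operatorname{Var}(\phi_{\rm MCCAR})-g\}$. This is the stated expression, and it is at least one because $g\ge0$. ∎

**Remark A.1 (Degenerate limits).** The two variances vanish together. If $\varphi_{\rm MAR}$ is constant, then its conditional means given $(\mathbf X,Y)$ and given $\mathbf X$ agree. These are $\nu+(Y-\nu)\lambda/\gamma$ and $\nu$, so $g=0$ and $\operatorname{Var}(\phi_{\rm MCCAR})=0$. The converse is immediate from (4).

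**Remark A.2 (Average treatment effect).** Sundberg et al. extend their comparison to the average treatment effect through a further covariance calculation. Conditioning avoids this as well. Let the subscript $a$ refer to the constant policy $d\equiv a$, and put $H=AU_1-(1-A)U_0$. Let $h=\lambda_1U_1-\lambda_0U_0$ and $s$ be the first and second moments of $H$ given $(\mathbf X,Y,R=1)$. The two contrasts of IFs are

$$
\nu_1-\nu_0+RH\qquad\text{and}\qquad \nu_1-\nu_0+\pi h+R(H-h).
$$

Given $(\mathbf X,Y)$, they have equal means, and their variances are $\pi s-\pi^2h^2$ and $\pi s-\pi h^2$. The gain is therefore $\mathbb E[\pi(1-\pi)h^2]\ge0$.
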